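# Rounded MIDAS: Competing with the Best Placement of Steps

Claude

*Autonomous unpublished manuscript*

**Abstract** The MIDAS algorithm bounds the value of a stochastic dynamic program by step functions, adding one step for each trial state. Suppose that $C$ steps per stage, placed with hindsight, prove a certain bound. We ask how many are needed without hindsight. We consider $T$-stage problems with finite stagewise independent noise, nondecreasing Bellman functions with values in $[0,1]$, Bellman operators that preserve monotonicity, and a fixed number $N$ of integer state variables with $K$ values each. If the forward pass rounds states upwards according to visit counts, then $\tilde O(C^{\lfloor N/2\rfloor}(T/\eta)^{N+1})$ iterations recover the hindsight bound to within expected error $\eta$. No continuity is assumed, and $K$ enters only through logarithms. The exponent $\lfloor N/2\rfloor$ is optimal among methods that examine the model one state at a time and are valid whenever the Bellman functions are nondecreasing. For $N\ge4$ the superlinear cost comes from the horizon: $O(\log C)$ stages can force it, whereas $\tilde O(C/\eta)$ iterations suffice when $T$ is fixed.

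**Keywords** stochastic integer programming · monotone dynamic programming · certificates · iteration complexity

## 1 Introduction

Decomposition methods for multistage stochastic programs rest on the hope that a few cuts will prove a good bound, even when the Bellman functions are too complicated to represent. Stochastic Dual Dynamic Programming (SDDP) [12] uses affine cuts, and so needs convexity. The MIDAS algorithm of Philpott, Wahid and Bonnans [13] uses monotonicity in its place. It applies to recursions

$$V_t(x)=\mathbb E\Big[\max_{u\in U_t(x,\xi_t)}\{r_t(x,u,\xi_t)+V_{t+1}(f_t(x,u,\xi_t))\}\Big],\qquad V_{T+1}=R, \tag{1}$$

in which each $V_t$ is nondecreasing. An upper bound on $V_t$ at a trial state $y$ then holds at every $x\le y$. We call such a bound a *step*.

The usefulness of a step depends on where it is placed. In the hydroelectric experiments of [13], most new trial states lie next to old ones and barely move the bound. The large improvements come from occasional trial states that lie far from their predecessors. This suggests a question. If $C$ well-chosen trial states per stage would prove a bound, how many does an algorithm need when it must find them for itself?

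Existing analyses of nonconvex problems use a different yardstick. Following Lan's work on the convex case [10], or in parallel with it, iteration bounds have been expressed through covering numbers of the state space. Zhang and Sun [15] obtain such bounds for mixed-integer problems, using nonlinear Lipschitz cuts related to those of Ahmed et al. [2]. Leclère [11] proves bounds polynomial in the horizon for randomly sampled forward passes, and also treats MIDAS steps of fixed width. For $N$ integer state variables with $K$ values each, and with no continuity available, these bounds grow like $K^N$, however few steps the problem needs. Polylogarithmic dependence on $K$ is known for monotone problems with a scalar state [8], but there are obstructions to general approximation schemes already in dimension two [9]. In program verification, Feldman et al. [7] show that a short monotone invariant can take exponentially many queries to find when the dimension grows.

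In this paper we answer the question in fixed dimension, up to logarithmic factors in $C$. Put $d=\lfloor N/2\rfloor$. The assumptions are those of the abstract, and are stated in full in section 4.1.

1. With a suitable rule for rounding states in the forward pass, $\tilde O(C^d(T/\eta)^{N+1})$ iterations match the best bound obtainable from $C$ trial states per stage, to within expected error $\eta$ (Theorem 1). This is nearly linear in $C$ for two or three state variables. The Bellman functions may themselves have arbitrarily many steps.
2. For fixed $T$, a second rule needs only $\tilde O(C/\eta)$ iterations (Theorem 2).
3. For $N\ge4$ there are deterministic problems, with $T=O(\log C)$ and $K$ polynomial in $C$, that require $\Omega(C^d)$ trial states (Theorem 3). This holds for every method that examines the model state by state and is valid under the monotonicity assumption of MIDAS.

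Throughout, implied constants depend on $N$, and $\tilde O$ also hides powers of logarithms of the parameters. The guarantees concern the upper bound on the optimal value. They extend to decisions when the Bellman functions are themselves mixtures of step functions with $C$ steps.

Several of our tools are borrowed. Charging the gap to decreases of the approximation along a sampled path is the argument of Efroni et al. [6], which Leclère [11] brought to SDDP. Cells are split according to visit counts in adaptive discretization for Lipschitz models [14]. Dyadic boxes are used to compete with certificates for database joins in [1], and our use of entropy follows [3]. The exponent $\lfloor N/2\rfloor$ is familiar from unions of congruent axis-parallel cubes [4]. The new ingredients are the splitting criterion, its analysis, and the multistage construction behind the lower bound.

Section 2 illustrates the difficulty with a single stage. Section 3 gives the rounding rule, and section 4 applies it to multistage stochastic problems. Lower bounds are proved in section 5, and section 6 concludes. A counting argument is deferred to the Appendix.

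## 2 Static problem

Let $K\ge2$ be a power of two, and set
$$[K]=\{0,\dots,K-1\},\qquad X=[K]^N,\qquad L=1+\log_2K .$$
The *orthant* with apex $a\in X$ is $\{x\in X:x\le a\}$. A finite set $\Omega$ of steps $(a,q)\in X\times[0,\infty)$ defines the *step function*

$$Q(x)=\min\big(\{1\}\cup\{q:(a,q)\in\Omega,\ x\le a\}\big). \tag{2}$$

This is the approximation of [13, section 4.4] for integer states, where the step width $\delta$ is less than 1. We have normalized its default bound to 1.

*Example 1* Consider $\max_{u\in U}\{r(u)+R(u)\}$, where $U=\{0,\dots,K-2\}^N$ and $r(u)=-\sum_iu_i/(2NK)$. Let $R$ equal 0 on $U$ and 1 elsewhere. The optimal value is 0, and one step at the top corner of $U$ proves it.

MIDAS places each step at a maximizer of $r+Q$. This is a point of least coordinate sum among those not yet covered, so the step covers just one new point. The bound therefore exceeds $1/2$ until iteration $(K-1)^N$. Taking $\delta\ge1$ gives no guarantee, because the condition of [13],

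$$R(x)\le R(y)+\varepsilon\quad\text{whenever } x\le y+\delta\mathbf 1, \tag{3}$$

then forces $\varepsilon\ge1$.

The remedy is to place the step above the state that was reached. We use the following candidate locations. A *dyadic interval* is a subset of $[K]$ of the form $\{c2^j,\dots,(c+1)2^j-1\}$. Such intervals have $L$ possible lengths, and any two are nested or disjoint. A *dyadic box* is a product $B=B_1\times\dots\times B_N$ of dyadic intervals, and its *top corner* is its largest point.

The maximal dyadic subintervals of $\{0,\dots,a\}$ correspond to the ones in the binary expansion of $a+1$. They therefore have distinct lengths, and there are at most $L-1$ of them.

For an integer $C\ge1$, let $\mathcal S_C$ be the convex hull of the indicator functions $1_{X\setminus D}$, where $D$ ranges over unions of at most $C$ orthants, including the empty union.

*Remark 1* (i) A function $W:X\to[0,1]$ satisfies $W=\int_0^1 1_{\{W>v\}}\,dv$. It thus lies in $\mathcal S_C$ if each of its sublevel sets is a union of at most $C$ orthants. In particular, $\mathcal S_C$ contains every step function with at most $C$ steps.

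(ii) The class $\mathcal S_1$ contains every nondecreasing function of one coordinate with values in $[0,1]$.

## 3 Rounding a sequence of states

Suppose that states $x^1,\dots,x^n\in X$ arrive one at a time, in an arbitrary way. We must round each $x^k$ to a point $y^k\ge x^k$. We want few distinct points $y^k$. We also want $\sum_k(W(y^k)-W(x^k))$ to be small for every $W\in\mathcal S_C$, although we never observe $W$.

For $P\subseteq X$, let $\nu_k(P)$ be the number of $h\le k$ with $x^h\in P$. An *$i$-column* is a dyadic box $A$ with $A_i=[K]$. For an $i$-column $A$ and a dyadic interval $I$, put $A[I]=\{x\in A:x_i\in I\}$.

Fix parameters $0<\gamma\le1$ and $0<\mu\le n$. The pair $(A,I)$ is *crowded* in direction $i$ at time $k$ if $|I|>1$ and

$$\nu_k(A[I])\ge\gamma\,\nu_k(A)+\mu. \tag{4}$$

**Algorithm 1** Counting rule, applied to $x^k$

1. Set $B=X$.
2. While there are a direction $i$ and an $i$-column $A\supseteq B$ such that $(A,B_i)$ is crowded in direction $i$ at time $k$, replace $B_i$ by the half that contains $x_i^k$.
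3. Return the top corner $y^k$ of $B$.

The choices in step 2 are arbitrary. There are fewer than $NL$ halvings, and only the counters of the $L^N$ dyadic boxes containing $x^k$ are updated or read.

**Lemma 1** *For every $W\in\mathcal S_C$,*

$$\sum_{k=1}^n\big(W(y^k)-W(x^k)\big)\le N(2L)^N(\gamma n+C\mu). \tag{5}$$

*Proof* By linearity we may take $W=1_{X\setminus D}$, where $D$ is a union of at most $C$ orthants. We must then count the *bad* indices, namely those $k$ with $x^k\in D$ and $y^k\notin D$.

Let $k$ be bad, and let $B$ be its final box. The bottom corner of $B$ is in $D$ and the top corner is not. Raising coordinates one at a time, we find a direction $i$ and a corner $c\in D$ of $B$, with $c_i=\min B_i$, that leaves $D$ when $c_i$ is raised to $\max B_i$. In particular $|B_i|>1$.

Choose an apex $a\ge c$ of one of the orthants of $D$. For each $j\ne i$, define an interval $A_j\supseteq B_j$ and a number $z_j$ as follows.

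(a) If $\max B_j\le a_j$, let $A_j$ be the maximal dyadic subinterval of $\{0,\dots,a_j\}$ containing $B_j$, and let $z_j=\max A_j$.

(b) Otherwise $c_j=\min B_j$ and $a_j\in B_j$. Let $A_j=B_j$ and $z_j=\min A_j$.

These intervals define an $i$-column $A\supseteq B$, and in both cases $c_j\le z_j\le a_j$.

Let $h$ be the largest $i$th coordinate of a point of $D$ whose other coordinates are the $z_j$. Since $z_j\le a_j$, such points exist and $h\ge a_i\ge\min B_i$. Since $z_j\ge c_j$ and the raised corner is outside $D$, we have $h<\max B_i$. Hence $h\in B_i$.

The *type* of $k$ consists of $i$, the length $|B_i|$, and, for each $j\ne i$, the length $|A_j|$ and the case (a) or (b). There are at most $NL(2L)^{N-1}$ types. Fix one.

The apex $a$ now determines $A$. Indeed, in case (a) the maximal subintervals have distinct lengths, and in case (b) we have $a_j\in A_j$. So at most $C$ columns occur. They are disjoint, since they have the same side lengths. Moreover $A$ determines the $z_j$, hence $h$, and hence $B_i$, which we denote by $I(A)$.

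For a column $A$ that occurs, let $k$ be the last bad index with this type and column. All bad indices with this type and column have their states in $A[I(A)]$. The pair $(A,I(A))$ was not crowded at time $k$, because step 2 ended. So the number of these indices is at most
$$\nu_k(A[I(A)])<\gamma\nu_n(A)+\mu .$$
Summing over the columns gives at most $\gamma n+C\mu$ bad indices of each type. □

**Lemma 2** *With $d=\lfloor N/2\rfloor$, the number of distinct points among $y^1,\dots,y^n$ is at most*

$$L^{N^2}\Big(\frac{2n}{\mu}\Big)^{d}\Big(\frac{2+2\ln n}{\gamma}\Big)^{N-d}. \tag{6}$$

The proof is in the Appendix. The reason for the exponent is that a side of $B$ is determined, up to about $1/\gamma$ choices, by a column in the other coordinates. All remaining information about $B$ is therefore shared between two directions.

## 4 Multistage stochastic problems

### 4.1 Setting

We consider (1) for $t=1,\dots,T$, with states in $X$ and initial state $\bar x$. The following assumptions hold from now on.

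- The $\xi_t$ are independent and have finite support.
- Each $U_t(x,\xi)$ is nonempty, $f_t$ takes values in $X$, and the maxima in the stage problems are attained.
- The functions $V_1,\dots,V_{T+1}$ are nondecreasing, with values in $[0,1]$.

The range $[0,1]$ is a normalization, so errors are measured as fractions of a known bound on the values.

Write $\Phi_tQ$ for the right-hand side of (1) with $Q$ in place of $V_{t+1}$, and put $\Phi_{T+1}Q=R$. Each $\Phi_t$ preserves pointwise inequalities.

We call the problem *monotone* if each $\Phi_t$ also maps nondecreasing functions to nondecreasing functions. This holds if, for each outcome and each $x\le x'$, every decision at $x$ can be matched at $x'$ by one whose reward and next state are at least as large. A reservoir with free spill is an example.

A *certificate* is a sequence $W$ of nondecreasing functions $W_t:X\to[0,1]$ such that

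$$W_t\ge\min\{1,\Phi_tW_{t+1}\},\qquad t=2,\dots,T+1. \tag{7}$$

Its *bound* is $b(W)=\min\{1,\Phi_1W_2(\bar x)\}$. Backward induction gives $W_t\ge V_t$, so $b(W)\ge V_1(\bar x)$. The Bellman functions form a certificate for which equality holds. A *$C$-step certificate* is one in which each $W_t$ is a step function with at most $C$ steps.

We say that step functions $Q_2,\dots,Q_{T+1}$ are *generated* if they arise from $Q_t\equiv1$ by repeatedly choosing a stage $t$ and a trial state $y$, and adding the step $(y,\Phi_tQ_{t+1}(y))$ to $Q_t$. For monotone problems, $C$-step certificates describe exactly what can be generated from $C$ trial states per stage.

**Lemma 3** *(i) Generated functions satisfy $Q_t\ge V_t$.*

*(ii) If the problem is monotone, functions generated from at most $C$ distinct trial states per stage form a $C$-step certificate.*

*(iii) For any $C$-step certificate $W$, at most $C$ trial states per stage generate functions $Q_t\le W_t$.*

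*Proof* (i) By induction on the number of steps, a new step $(y,q)$ satisfies $q\ge V_t(y)\ge V_t(x)$ for all $x\le y$.

(ii) The function $Q_{t+1}$ only decreases. So for each step $(y,q)$ of $Q_t$ and each $x\le y$, the final functions satisfy $q\ge\Phi_tQ_{t+1}(y)\ge\Phi_tQ_{t+1}(x)$. This gives (7). Only the lowest step at each trial state need be kept.

(iii) Work backwards, using the apexes of $W_t$ as trial states. If $Q_{t+1}\le W_{t+1}$ and $(a,q)$ is a step of $W_t$, then $\min\{1,\Phi_tQ_{t+1}(a)\}\le W_t(a)\le q$. Hence $Q_t\le W_t$. □

### 4.2 Rounded MIDAS algorithm

The following is the sampled algorithm of [13], with its move to a nearby old state replaced by upward rounding.

**Algorithm 2** Rounded MIDAS

Set $Q_t^1\equiv1$ for $t=2,\dots,T+1$. For $k=1,\dots,n$:

1. Forward pass: set $y_1^k=\bar x$. For $t=1,\dots,T$:
   - (a) draw an independent sample $\xi_t^k$ of $\xi_t$;
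   - (b) choose $u_t^k$ to maximize $r_t(y_t^k,u,\xi_t^k)+Q_{t+1}^k(f_t(y_t^k,u,\xi_t^k))$ over $U_t(y_t^k,\xi_t^k)$;
   - (c) set $x_{t+1}^k=f_t(y_t^k,u_t^k,\xi_t^k)$, and round it to a state $y_{t+1}^k\ge x_{t+1}^k$.
2. Backward pass: for $t=T+1,\dots,2$, obtain $Q_t^{k+1}$ by adding the step $(y_t^k,\Phi_tQ_{t+1}^{k+1}(y_t^k))$ to $Q_t^k$.
3. Report $b_k=\min\{1,\Phi_1Q_2^{k+1}(\bar x)\}$.

The stage problems have the same form as those of MIDAS. By Lemma 3(i), every run satisfies $b_1\ge b_2\ge\dots\ge V_1(\bar x)$, whatever rounding is used.

Fix a certificate $W$, which the algorithm does not know. Define

$$G_t^k=(Q_t^k-W_t)^+,\qquad \Delta_t^k=Q_t^k(y_t^k)-Q_t^{k+1}(y_t^k),$$
$$g_t^k=\mathbb E\,G_t^k(x_t^k),\qquad \Gamma_n=\frac1n\sum_{k=1}^ng_2^k .$$

Terms with stage index $T+2$ are zero. Let $\mathcal F_t^k$ be the history up to and including the choice of $y_t^k$.

**Lemma 4** *(i) For $t=2,\dots,T+1$,*

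$$G_t^k(y_t^k)\le\Delta_t^k+\mathbb E\big[G_{t+1}^k(x_{t+1}^k)\mid\mathcal F_t^k\big]. \tag{8}$$

*(ii) In every run, and for every $Y\subseteq X$, we have $\sum_{k:\,y_t^k\in Y}\Delta_t^k\le|Y|$.*

*(iii) We have $\mathbb E(b_n-b(W))^+\le\Gamma_n$.*

*(iv) If $W=V$, the first-stage decisions satisfy*

$$\frac1n\sum_{k=1}^n\mathbb E\big[r_1(\bar x,u_1^k,\xi_1^k)+V_2(x_2^k)\big]\ge V_1(\bar x)-\Gamma_n. \tag{9}$$

*Proof* For $1\le t\le T$, the decision $u_t^k$ is optimal for $Q_{t+1}^k$ and feasible in the stage problem for $W_{t+1}$. Therefore

$$\Phi_tQ_{t+1}^k(y_t^k)-\Phi_tW_{t+1}(y_t^k)\le\mathbb E\big[G_{t+1}^k(x_{t+1}^k)\mid\mathcal F_t^k\big]. \tag{10}$$

For $t=T+1$ both sides vanish. The right-hand side is nonnegative, so (10) remains true when both terms on the left are capped at 1.

(i) Since $Q_{t+1}^{k+1}\le Q_{t+1}^k$, the backward pass gives
$$Q_t^k(y_t^k)-\Delta_t^k=Q_t^{k+1}(y_t^k)\le\min\{1,\Phi_tQ_{t+1}^k(y_t^k)\}.$$
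Subtract $W_t(y_t^k)$, apply (7) and the capped form of (10), and take positive parts.

(ii) For each $y$, the sequence $Q_t^k(y)$ is nonincreasing and lies in $[0,1]$.

(iii) The capped form of (10) with $t=1$ gives $\mathbb E(b_k-b(W))^+\le g_2^k$. Now use $b_n\le b_k$ and average over $k$.

(iv) By Lemma 3(i),
$$\mathbb E[r_1(\bar x,u_1^k,\xi_1^k)+Q_2^k(x_2^k)]=\mathbb E\,\Phi_1Q_2^k(\bar x)\ge V_1(\bar x).$$
Substitute $Q_2^k=V_2+G_2^k$ and average over $k$. □

### 4.3 Rounding by counts

We now round with a separate copy of Algorithm 1 at each stage.

**Theorem 1** *Under the assumptions of section 4.1, let $W$ be any certificate with $W_t\in\mathcal S_C$ for all $t$, and let $d=\lfloor N/2\rfloor$. Algorithm 2 with the counting rule satisfies*

$$\Gamma_n\le T\left[N(2L)^N\Big(\gamma+\frac{C\mu}{n}\Big)+\frac{L^{N^2}}{n}\Big(\frac{2n}{\mu}\Big)^d\Big(\frac{2+2\ln n}{\gamma}\Big)^{N-d}\right]. \tag{11}$$

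*In particular, if $n\ge C^d$, $\gamma=(C^d/n)^{1/(N+1)}$ and $\mu=\gamma n/C$, then*

$$\mathbb E(b_n-b(W))^+\le\Gamma_n\le T\Big(\frac{C^d}{n}\Big)^{\frac1{N+1}}\Big[2N(2L)^N+L^{N^2}(2+2\ln n)^N\Big]. \tag{12}$$

*Proof* Put $e_t^k=W_t(y_t^k)-W_t(x_t^k)\ge0$. Since $Q_t^k$ is nondecreasing, $G_t^k(x_t^k)\le G_t^k(y_t^k)+e_t^k$. By (8),
$$g_t^k\le\mathbb E[e_t^k+\Delta_t^k]+g_{t+1}^k .$$
Let $Y_t=\{y_t^1,\dots,y_t^n\}$. Summing over $t$ and $k$, and using Lemma 4(ii), gives

$$n\Gamma_n\le\sum_{t=2}^{T+1}\mathbb E\Big[\sum_{k=1}^ne_t^k+|Y_t|\Big]. \tag{13}$$

Lemmas 1 and 2 hold for arbitrary sequences, so they bound the two terms in every run. This proves (11). Substituting the parameters and applying Lemma 4(iii) gives (12). □

**Corollary 1** *Fix $N$, and let $0<\eta<1$. Under the assumptions of section 4.1, some $n=\tilde O(C^{\lfloor N/2\rfloor}(T/\eta)^{N+1})$ iterations, with the parameters in (12), give the following.*

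*(i) If the problem is monotone, and $b^*$ is the best bound that can be generated from $C$ trial states per stage, then $\mathbb E(b_n-b^*)^+\le\eta$.*

*(ii) If $V_t\in\mathcal S_C$ for $t\ge2$, then $\mathbb E\,b_n\le V_1(\bar x)+\eta$. Moreover, the first-stage decision of a uniformly chosen iteration has expected loss at most $\eta$.*

*Proof* Choose $n$ to make (12) at most $\eta$. For (i), use Lemma 3(ii). For (ii), take $W=V$ and use (9). □

*Remark 2* (i) For $N=2$ or $3$, the parameters need not depend on $C$. Taking $\mu=\gamma^{-N}$ in (11) gives $\Gamma_n=\tilde O(T\gamma+TC\gamma^{-N}/n)$ for all $C$ and all $n\ge\mu$. In higher dimensions one can run copies for $C=1,2,4,\dots$ and report the smallest bound.

(ii) The rule also exploits continuity when it is present. Suppose that each $V_t$ satisfies (3) with an integer $\delta\ge1$. Moving from $x$ to $y\ge x$ in increments of at most $\delta\mathbf 1$ gives
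$$V_t(y)-V_t(x)\le\varepsilon+\frac\varepsilon\delta\sum_i(y_i-x_i).$$
Each function $x_i/K$ lies in $\mathcal S_1$. With $W=V$ and the parameters for $C=1$, inequality (13) then yields
$$\Gamma_n\le T\varepsilon+\tilde O\big(T(1+\varepsilon K/\delta)\,n^{-1/(N+1)}\big).$$
The algorithm uses neither $\varepsilon$ nor $\delta$, and its bounds need no correction to be valid.

### 4.4 Short horizons

For small $T$ a simpler rule is available. The *random rule* draws $N$ dyadic side lengths uniformly and independently, afresh at each use. It returns the top corner of the dyadic box with those side lengths that contains the state.

**Theorem 2** *Under the assumptions of section 4.1, Algorithm 2 with the random rule satisfies, for every $C$ and every $C$-step certificate $W$,*

$$\mathbb E(b_n-b(W))^+\le\Gamma_n\le\frac{2C\,L^{N(T+1)}}{n}. \tag{14}$$

*Proof* We define a preferred rounding $\rho_t(x)$. If $W_t(x)=1$, let it be the top corner of $X$. Otherwise fix a step $(a,q)$ of $W_t$ with $x\le a$ and $q=W_t(x)$. For each $j$, take the maximal dyadic subinterval of $\{0,\dots,a_j\}$ containing $x_j$, and let $\rho_t(x)$ be the top corner of their product.

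In both cases $\rho_t(x)\ge x$ and $W_t(\rho_t(x))=W_t(x)$. Hence $G_t^k(x)\le G_t^k(\rho_t(x))$. The range $P_t$ of $\rho_t$ has at most $C(L-1)^N+1\le CL^N$ points.

Given the history before the rounding, the event $E=\{y_t^k=\rho_t(x_t^k)\}$ has probability at least $L^{-N}$. With (8), this gives
$$g_t^k\le L^N\,\mathbb E\big[1_E\,G_t^k(y_t^k)\big]\le L^N\Big(\mathbb E\big[1_{\{y_t^k\in P_t\}}\Delta_t^k\big]+g_{t+1}^k\Big).$$
Iterating in $t$, summing over $k$ and using Lemma 4(ii), we obtain
$$n\Gamma_n\le CL^N\sum_{t=2}^{T+1}L^{N(t-1)}\le2CL^{N(T+1)} .$$
The result follows from Lemma 4(iii). □

## 5 Worst-case examples

Theorem 2 is linear in $C$ and exponential in $T$. Theorem 1 is polynomial in $T$, but has degree $d$ in $C$. We now show that for $N\ge4$ these advantages cannot be combined.

We allow an algorithm to *inspect* a pair $(t,x)$. For $t\le T$ this reveals, for every outcome, all pairs of reward and next state available at $x$. For $t=T+1$ it reveals $R(x)$. All other computation is free.

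An algorithm is *sound* if, on every problem satisfying the assumptions of section 4.1 and for all its random choices, any number that it returns is at least $V_1(\bar x)$. By Lemma 3(i), this includes every rule for generating steps. Each distinct trial state costs such a rule one inspection.

**Theorem 3** *Let $N\ge4$, $d=\lfloor N/2\rfloor$ and $M\ge2$. Put $s=\lceil\log_2(2dM^d)\rceil$ and $T=ds+1$, and let $K$ be the least power of two with $K\ge2^{s+1}M$. There is a family of deterministic monotone problems with the following properties.*

*(i) Each has a $2dM$-step certificate with bound 0.*

*(ii) For every sound algorithm, there is a problem in the family on which the probability of returning a bound below 1 after fewer than $M^d$ inspections is at most $1/2$.*

Thus, with $C=2dM$, the cost is at least $(C/2d)^d$. Here $T=O(\log C)$ and $K=O(C^{d+1})$, so Theorem 1 matches this up to logarithmic factors.

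In the construction, each stage presents grids of $M^d$ incomparable states. A grid can be covered by $M$ orthants in any of $d$ directions. Which directions work depends on a hidden word that affects only the terminal reward.

*Proof* *Construction.* Let $Z$ be the set of pairs $(w,m)$, where $w$ is a binary word of length at most $s$ and $1\le m\le M$. Identify $Z$ with a subset of $[K]$ in any way. For $p\in Z^d$ put
$$\phi(p)=(p_1,\,K-1-p_1,\,\dots,\,p_d,\,K-1-p_d),$$
with a zero appended if $N$ is odd. A state $x$ *covers* $p$ if $x\ge\phi(p)$. The state $0$ covers no point.

For a tuple $\lambda$ of $d$ words, the *grid* $\Pi(\lambda)$ consists of the $M^d$ points $p$ in which each $p_i$ has word $\lambda_i$.

Divide stages $2,\dots,T$ into $s$ phases of $d$ consecutive stages, numbered $a=0,\dots,s-1$. For a stage $t$ in phase $a$, form the $d$-tuple $\lambda^{t,i}$ from $\lambda$ as follows. First delete $\lambda_i$. If a remaining word has length $a$, replace the first such word $w$ by the two words $w0$ and $w1$. Otherwise duplicate the first remaining word.

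Let $\Lambda_2$ contain only the tuple of empty words, and set $\Lambda_{t+1}=\{\lambda^{t,i}:\lambda\in\Lambda_t,\ 1\le i\le d\}$. During phase $a$ all words have length $a$ or $a+1$, and the number of length $a$ falls at each stage until it is zero. So all words have length $a+1$ after the phase. In particular, all words in $\Lambda_{T+1}$ have length $s$.

Stage rewards are zero, and a decision is a choice of next state.

- At stage 1 we may move to any $\phi(p)$ with $p$ in the grid of the empty words.
- At stages $2,\dots,T$ we may always move to $0$.
- At such a stage $t$, suppose that $x$ covers two points of $\Pi(\lambda)$ that differ in coordinate $i$, where $\lambda\in\Lambda_t$. Then we may also move from $x$ to any $\phi(p)$ with $p\in\Pi(\lambda^{t,i})$.

For a word $\sigma$ of length $s$, problem $\mathrm P_\sigma$ has $R(x)=1$ if $x$ covers a point none of whose words is $\sigma$, and $R(x)=0$ otherwise. These $2^s$ problems form the family. We also use a reference problem $\mathrm P_*$, in which $R(x)=1$ if $x$ covers any point, and $R(x)=0$ otherwise. The decision sets and terminal rewards increase with $x$, so all these problems are monotone.

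*(i)* For $1\le j\le d$ and $z\in Z$, consider the orthant
$$O(j,z)=\{x:x_{2j-1}\le z,\ x_{2j}\le K-1-z\}.$$
Every point covered by a state in $O(j,z)$ has $p_j=z$. Conversely, $p_j=z$ implies $\phi(p)\in O(j,z)$.

For $t$ in phase $a$, let $D_t$ be the union of the $O(j,z)$ for which the word of $z$ is a prefix of $\sigma$ of length $a$ or $a+1$. Let $D_{T+1}$ be the union of those for which the word is $\sigma$. Each $D_t$ is a union of at most $2dM$ orthants and contains $0$. If $\lambda\in\Lambda_t$ contains a prefix of $\sigma$, then $\phi(\Pi(\lambda))\subseteq D_t$. In particular, all first-stage moves lead into $D_2$.

Now let $x\in O(j,z)$, one of the orthants forming $D_t$, and let $x$ have a move arising from $\lambda$ and $i$. The two covered points both have $j$th coordinate $z$. Hence $i\ne j$, and $\lambda_j$ is a prefix of $\sigma$. This word is not deleted, so $\lambda^{t,i}$ contains either it or both of its extensions. Thus $\lambda^{t,i}$ contains a prefix of $\sigma$, and the move leads into $D_{t+1}$.

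Finally, $R=0$ on $D_{T+1}$. So $W_t=1_{X\setminus D_t}$ is a $2dM$-step certificate with bound 0.

*(ii)* Fix the random choices of the algorithm. We first show that if it stops on $\mathrm P_*$ after fewer than $M^d$ inspections, then it returns at least 1.

Say that $x$ *isolates* $p$ in a grid if $p$ is the only point of that grid covered by $x$. A state isolates at most one point in each grid. So for every $2\le t\le T$ and $\lambda\in\Lambda_t$, we can mark a point of $\Pi(\lambda)$ that is isolated by no state inspected at stage $t$.

Modify $\mathrm P_*$ as follows. At stage $t$, each state that isolates a point marked for that stage receives an extra decision, with reward 1 and next state $0$. This changes none of the answers that the algorithm received.

We claim that in the modified problem, for $2\le t\le T$, the function $V_t$ is the indicator of
$$\{x:\text{ for some }\lambda\in\Lambda_t,\ x\text{ covers the marked point or two points of }\Pi(\lambda)\}.$$
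Argue by backward induction. We have $V_{t+1}(0)=0$ and $V_{t+1}\le1$, and every grid of stage $t+1$ contains a point $p$ with $V_{t+1}(\phi(p))=1$. For $t=T$ these facts follow from the definition of $R$.

A state covering two points of a grid can therefore move to a state of value 1. A state isolating a marked point earns 1 directly. Any other state can only move to $0$. This proves the claim.

The displayed sets are closed upwards. So the modified problem satisfies the assumptions of section 4.1, and it has $V_1\equiv1$. By soundness, the algorithm returns at least 1.

Now run the algorithm on $\mathrm P_*$ until it stops or has made $M^d-1$ inspections. The problems $\mathrm P_*$ and $\mathrm P_\sigma$ differ only in $R$. If $x$ covers no point, both have $R(x)=0$. If $x$ covers a point, fix one such point $p$. Then both have $R(x)=1$ unless $\sigma$ is among the $d$ words of $p$.

So all the answers agree, except for fewer than $dM^d\le2^{s-1}$ words $\sigma$. For every other $\sigma$, the algorithm cannot return a bound below 1 on $\mathrm P_\sigma$ after fewer than $M^d$ inspections. Averaging over $\sigma$ and the random choices gives (ii). □

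*Remark 3* (i) For $N=2$ or $3$, the exponent $d=1$ is optimal for an elementary reason. Take $T=1$, $K\ge C$, zero rewards, and $R=1_{\{x_1+x_2\ge C\}}$, which is a step function with $C$ steps. Allow the $C$ next states with $x_1+x_2=C-1$, and with $x_3=K-1$ if $N=3$. Raising $R$ to 1 at any one of them preserves monotonicity. So a sound algorithm must inspect them all to return a bound below 1.

(ii) If $R$ is raised at one of these states, then $W_2\equiv1$ proves the exact optimal value. Locating that state can still take $C-1$ inspections. A short certificate alone therefore does not make a good decision easy to find, which is why Corollary 1(ii) has a hypothesis on the Bellman functions.

(iii) The modified problem in the proof of Theorem 3 has nondecreasing Bellman functions, but it need not be monotone in the sense of section 4.1. The theorem does not cover methods that are valid only for a narrower class of problems.

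## 6 Conclusion

We have determined the cost of not knowing where to place the steps of MIDAS, for monotone problems with a fixed number $N$ of integer state variables. Allowing factors polynomial in $T$, $1/\eta$, $\log K$ and $\log C$, a bound that $C$ steps per stage can prove costs $C^{\lfloor N/2\rfloor}$ trial states to approach in the worst case. It is enough to change how the forward pass rounds its states, and the new rule solves no additional optimization problems. For a fixed horizon, nearly linear cost is possible in every fixed dimension.

The results are sharp in the exponent of $C$ only. We have not shown that the factor $(T/\eta)^{N+1}$ is necessary. The logarithmic factors in (12) are also large, and we have not tested the rules numerically. Whether they remove the slow progress seen in hydroelectric applications remains to be investigated.

## Appendix: The number of rounded states

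We use Shearer's inequality [5] in the following form. Let $F$ be a finite family of random variables with finite ranges. Let $F^1,\dots,F^r$ be subfamilies, with repetitions allowed, such that each member of $F$ occurs in at least two of them. Then the Shannon entropies satisfy $2H(F)\le\sum_lH(F^l)$.

*Proof of Lemma 2* Put $\alpha=2n/\mu$ and $\beta=(2+2\ln n)/\gamma$. Both are at least 1.

Call $(A,J)$ an *$i$-record* if $J$ is a half of an interval $I$ such that $(A,I)$ is crowded in direction $i$ at some time up to $n$. We also count $(X,[K])$ as an $i$-record. For fixed $i$, fixed side lengths of $A$ and fixed $|J|$, we claim that

(a) there are at most $\alpha$ records;

(b) there are at most $\beta$ records with any given column $A$.

Both are clear if $|J|=K$. Otherwise the boxes $A[I]$ concerned are disjoint, and each receives at least $\mu$ of the $n$ visits. This gives (a).

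For (b), give the $j$th visit to $A$ the weight $1/j$. If $(A,I)$ is crowded after $v$ visits to $A$, then at least $\gamma v$ of these lie in $A[I]$, and each has weight at least $1/v$. So $A[I]$ has weight at least $\gamma$. The total weight is at most $1+\ln n$, and each $I$ has two halves. This gives (b).

For each final box $B$ of Algorithm 1, select one index $k$ that produced it. Let $A^i$ be the column used for the last halving in direction $i$, or $A^i=X$ if there was none. Then $A^i\supseteq B$, and $(A^i,B_i)$ is an $i$-record.

Classify the final boxes by the $N^2$ lengths $|B_i|$ and $|A_j^i|$, $j\ne i$. There are at most $L^{N^2}$ classes. It suffices to show that a class has at most $\alpha^d\beta^{N-d}$ boxes. For $N=1$ this is (b), so let $N\ge2$.

Let $B$ be uniformly distributed on one class. For each $j$, choose $\pi(j)\ne j$ to minimize $|A_j^i|$ over $i\ne j$, and put $F_j=A_j^{\pi(j)}$. The map $\pi$ depends only on the class. A dyadic interval determines its ancestor of any given length, so we have two facts:

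- $F_j$ is determined by $B_j$, and also by $A^{\pi(j)}$;
- $A^i$ is determined by $(F_j)_{j\ne i}$.

We next choose an index $j_0$ and weights $\theta_i\in\{0,\tfrac12,1\}$ such that

$$\sum_i\theta_i=d,\qquad\theta_j+\theta_{\pi(j)}\ge1\quad(j\ne j_0). \tag{15}$$

If $N$ is even, take every weight equal to $1/2$, and take any $j_0$.

If $N$ is odd, consider the multigraph on $\{1,\dots,N\}$ with one edge $\{j,\pi(j)\}$ for each $j$. Some component has an odd number $v$ of vertices, and it has exactly $v$ edges. Deleting an edge $\{j_0,\pi(j_0)\}$ of its cycle leaves a tree. A tree is bipartite, so some set of $(v-1)/2$ of its vertices meets all its edges. Give these vertices weight 1, the rest of the component weight 0, and all other vertices weight $1/2$. Then (15) holds.

Let $F=(F_j)_{j\ne j_0}$, and let $F^i$ consist of its members with $j=i$ or $\pi(j)=i$. Taking $F^i$ with multiplicity $2\theta_i$ in Shearer's inequality gives

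$$H(F)\le\sum_i\theta_iH(F^i). \tag{16}$$

Put $h_{j_0}=H(B_{j_0}\mid F)$, and $h_i=H(B_i\mid F,B_{j_0})$ for $i\ne j_0$. In each case the conditioning variables determine $A^i$, so $h_i\le\log\beta$ by (b). They also include $F^i$, so $h_i\le H(B_i\mid F^i)$. Finally, $(F^i,B_i)$ is a function of the record $(A^i,B_i)$. Therefore

$$
\begin{aligned}
H(B)&\le H(F)+\sum_ih_i&&\text{by the chain rule}\\
&\le\sum_i\theta_i\big(H(F^i)+H(B_i\mid F^i)\big)+\sum_i(1-\theta_i)\log\beta&&\text{by (16) and the bounds on }h_i\\
&=\sum_i\theta_iH(F^i,B_i)+(N-d)\log\beta&&\text{by (15)}\\
&\le d\log\alpha+(N-d)\log\beta&&\text{by (a).}
\end{aligned}
$$

Since $H(B)$ is the logarithm of the size of the class, the lemma follows. □
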